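# A Short Regret Proof for Intelligent Caching with Locked-Up Slots

Claude

*Autonomous unpublished manuscript*

*Abstract*—The LA-UCB algorithm of Hu, Tanha, Sajjadi, and Pan learns which files to cache in small cells that are refreshed in turn. We give a short proof of its logarithmic regret bound, using no outside result except Hoeffding's inequality. Each wrongly cached file is charged according to how far its index overshoots its mean, and one integral adds up the charges. No matching of files, sampling thresholds, or telescoping lemma is needed. The proof also lowers the coefficient of $\ln T$ by a factor of four as the horizon $T$ grows. The published bound follows for every $T$ if regret is counted from a cell's first refresh, or if the cache starts full. If the empty slots before the first refresh are counted too, it follows once $T$ passes an explicit threshold. An example shows that some such restriction is necessary.

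*Index Terms*—Content Caching, Multi-armed Bandits, Regret Analysis.

## I. INTRODUCTION

A Small-Cell Base Station (SBS) that holds popular files can serve many requests without using the backhaul. Popularity is rarely known beforehand, however, and a Macro-Cell Base Station (MBS) that manages many caches cannot refresh them all at once. Hu et al. [1] modeled this as a combinatorial multi-armed bandit in which each decision is locked up for several slots. They proposed the upper confidence bound (UCB) algorithm LA-UCB, and their main theorem bounds its regret in each cell.

The proof in [1] is deferred to an online appendix, which we have not seen. The simplest argument we know for a bound of this form is the one of Kveton et al. [2] for matroid bandits without lock-up. It matches chosen items to optimal ones and gives each pair a sampling threshold. Plays beyond the threshold are handled by a concentration lemma. Plays below it are handled by finding their worst allocation among the pairs, whose cost is bounded by a further lemma. Chen et al. [3] also use sampling thresholds, and express their bound as an integral over gaps. For one play per slot, Komiyama et al. [4] showed that lock-up adds only a term proportional to the longest period.

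We borrow several ideas from this literature. The union bound over sample sizes is that of Auer et al. [5]. Separating an underestimate of an optimal arm from an overshoot of a suboptimal one is standard for single plays [6], [7], and our factor $\Lambda_T$ below has the same form as the one in [7, Lemma 8.2]. Wang and Chen [8] sum charges that decay with an arm's sample count. Our step is to make the charge a monotone function of the overshoot itself. One random variable then dominates the rescaled overshoot at every sample size, so all gaps and the lock-up are handled together.

The contributions are as follows. (i) We prove a sharper form of the theorem of [1] in three short steps, with no auxiliary lemma. (ii) We deduce the published bound with its exact constants. (iii) We account for the loss before a cell's first refresh, which the published statement omits.

Section II fixes the model. Section III recalls the algorithm and gives the proof. Section IV compares the bounds numerically and gives the start-up example. Section V concludes.

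## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], fix one of the $K$ small cells, and drop its index. The cell has $U$ users, files $1,\dots,F$, and a cache of size $c$, where $1\le c<F$. In each slot, every cached file yields an observed *reward*, the number of users who request it. The successive rewards of file $j$ are read from an i.i.d. sequence in $[0,U]$ with unknown mean $\theta_j$. Let $\hat\theta_j(n)$ be the average of the first $n$ terms of this sequence.

Number the files so that $\theta_1\ge\dots\ge\theta_F$. A policy $\mathbb S$ has expected reward $r_{\mathbb S}=\sum_{j\in\mathbb S}\theta_j$, and $\mathbb S^*=\{1,\dots,c\}$ is optimal. For $j\le c<i$, put $\Delta_{i,j}=\theta_j-\theta_i$. We assume $\theta_c>\theta_{c+1}$, since otherwise the bound of [1] divides by zero.

The MBS serves the cells in round robin. Our cell is therefore *refreshed* in slots $\tau,\tau+K,\tau+2K,\dots$ for some fixed $\tau\in\{1,\dots,K\}$. In every other slot its policy stays the same, $\mathbb S(t)=\mathbb S(t-1)$.

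**Remark 1.** In [1] the initial cache $\mathbb S(0)$ is empty. We allow it to be either empty or *full*, meaning any fixed set of $c$ files. Up to horizon $T$, the slots before the first refresh cost

$$\mathcal R_0=\min\{\tau-1,T\}\,\big(r_{\mathbb S^*}-r_{\mathbb S(0)}\big),$$

whatever learning algorithm is used.

## III. REGRET OF THE INTELLIGENT CACHING ALGORITHM

Suppose file $j$ has been cached in $n$ slots before slot $t$. Its index is

$$\bar\theta_{j,t}=\hat\theta_j(n)+U\sqrt{\frac{2\ln t}{n}},\tag{1}$$

read as $+\infty$ when $n=0$. At each refresh, LA-UCB caches the $c$ files of largest index, breaking ties arbitrarily. Its regret is

$$\mathcal R^T=\mathbb E\sum_{t=1}^T\big(r_{\mathbb S^*}-r_{\mathbb S(t)}\big),$$

and the bound stated in [1, Theorem 1] is

$$\mathcal B^T=\sum_{i>c}\left(\frac{16U^2\ln T}{\Delta_{i,c}}-\frac{8U^2\ln T}{\Delta_{i,1}}+K\,\frac{\pi^2+3}{3}\sum_{j\le c}\Delta_{i,j}\right).$$

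Put $Z_{j,n}=\sqrt n\,(\hat\theta_j(n)-\theta_j)/U$. Hoeffding's inequality [9] states that, for each fixed $n\ge1$ and $x\ge0$,

$$\Pr(Z_{j,n}\ge x)\le e^{-2x^2},\qquad \Pr(Z_{j,n}\le -x)\le e^{-2x^2}.\tag{2}$$

**Theorem 1.** *Let $\Lambda_T=2\ln T+\sqrt{\pi\ln T}+\frac12$. In the model of Section II, for every $T\ge1$, LA-UCB satisfies*

$$\mathcal R^T\le\mathcal R_0+\sum_{i>c}\left(U^2\Lambda_T\Big(\frac{2}{\Delta_{i,c}}-\frac1{\Delta_{i,1}}\Big)+\frac54K\sum_{j\le c}\Delta_{i,j}\right).$$

*Proof.* For $i>c$, define the nondecreasing charge

$$f_i(y)=\begin{cases}0,&y<\Delta_{i,c},\\ \min\{y,\Delta_{i,1}\},&y\ge\Delta_{i,c}.\end{cases}$$

Note that $f_i(\Delta_{i,j})=\Delta_{i,j}$ for all $j\le c$.

*Step 1: one refresh.* Suppose a refresh in slot $t$ selects $\mathbb S(t)\ne\mathbb S^*$, and let $b\le c$ be the best file left out. There are as many suboptimal files cached as optimal files missing, so

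$$r_{\mathbb S^*}-r_{\mathbb S(t)}\le\sum_{i\in\mathbb S(t),\,i>c}\Delta_{i,b}.\tag{3}$$

Every cached file has $\bar\theta_{i,t}\ge\bar\theta_{b,t}$. If $\bar\theta_{b,t}\ge\theta_b$, each $i$ in (3) therefore has $\bar\theta_{i,t}-\theta_i\ge\Delta_{i,b}$, and so $f_i(\bar\theta_{i,t}-\theta_i)\ge\Delta_{i,b}$. Hence, at every refresh,

$$r_{\mathbb S^*}-r_{\mathbb S(t)}\le\sum_{i\in\mathbb S(t),\,i>c}f_i(\bar\theta_{i,t}-\theta_i)+\sum_{i>c}\sum_{j\le c}\Delta_{i,j}\,\mathbf 1\{\bar\theta_{j,t}<\theta_j\}.\tag{4}$$

Each policy is played for at most $K$ slots. To bound $\mathcal R^T-\mathcal R_0$, we sum (4) over the refreshes $t\le T$, take expectations, and multiply by $K$.

*Step 2: underestimates.* The event $\bar\theta_{j,t}<\theta_j$ requires $Z_{j,n}<-\sqrt{2\ln t}$ for some $1\le n<t$. By (2), its probability is at most $(t-1)t^{-4}$. These probabilities sum to at most $\sum_{t\ge2}t^{-3}\le\frac14$. The double sum in (4) thus contributes at most $\frac K4\sum_{i>c}\sum_{j\le c}\Delta_{i,j}$.

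*Step 3: overshoots.* Fix $i>c$. The first refresh that selects $i$ contributes at most $K\Delta_{i,1}$. Each selection brings $K$ new samples. The later selections therefore occur at the deterministic sample sizes $n_m=n_0+mK$, $m=1,2,\dots$, where $n_0$ is the number of samples of $i$ taken before slot $\tau$. By (1) and $t\le T$, the charge at size $n_m$, if it is incurred, is at most

$$f_i\Big(U\big(Z_{i,n_m}+\sqrt{2\ln T}\big)/\sqrt{n_m}\Big),$$

a nonnegative quantity that does not depend on the algorithm.

Let $W\ge0$ have tail $\Pr(W\ge x)=e^{-2x^2}$, and put $V=U(W+\sqrt{2\ln T})$. By (2), $W$ stochastically dominates each $Z_{i,n}$. Since $f_i$ is nondecreasing, we may replace $Z_{i,n_m}$ by $W$ in the expectation of each term. As $n_m\ge mK$, the later selections contribute at most

$$\mathbb E\sum_{m\ge1}Kf_i\Big(\frac V{\sqrt{mK}}\Big)\le\mathbb E\int_0^\infty f_i\Big(\frac V{\sqrt s}\Big)ds=\mathbb E[V^2]\int_0^\infty f_i\Big(\frac1{\sqrt s}\Big)ds.$$

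The inequality holds because the integrand is nonincreasing in $s$, and the equality is the substitution $s\mapsto V^2s$. The last integral is

$$\int_0^{\Delta_{i,1}^{-2}}\Delta_{i,1}\,ds+\int_{\Delta_{i,1}^{-2}}^{\Delta_{i,c}^{-2}}\frac{ds}{\sqrt s}=\frac2{\Delta_{i,c}}-\frac1{\Delta_{i,1}}.$$

Finally, $\mathbb E[W]=\sqrt{\pi/8}$ and $\mathbb E[W^2]=\frac12$ give $\mathbb E[V^2]=U^2\Lambda_T$. Adding the contributions and using $\Delta_{i,1}\le\sum_{j\le c}\Delta_{i,j}$ proves the theorem. ∎

The published bound now follows by comparing constants.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) The regret counted from the first refresh, $\mathcal R^T-\mathcal R_0$, is at most $\mathcal B^T$ for all $T\ge1$.*

*(b) If the cache starts full, then $\mathcal R^T\le\mathcal B^T$ for all $T\ge1$.*

*(c) If the cache starts empty, then $\mathcal R^T\le\mathcal B^T$ whenever $(4\ln T-1)(F-c)\ge(K-1)c$.*

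*Proof.* As in (3), a full cache loses at most $\sum_{i>c}\Delta_{i,1}$ per slot. This gives (a) and (b) for $T=1$, which the hypothesis of (c) excludes.

For $T\ge2$ we have $\Lambda_T\le4\ln T+1\le8\ln T$, which gives (a). For (b), note also that $\mathcal R_0\le K\sum_{i>c}\Delta_{i,1}$ and $1+\frac54<\frac{\pi^2+3}3$.

For (c), we have $2/\Delta_{i,c}-1/\Delta_{i,1}\ge1/U$. Thus $\mathcal B^T$ exceeds the sum in Theorem 1 by at least $(4\ln T-1)(F-c)U\ge(K-1)cU\ge\mathcal R_0$. ∎

Compared with [2], the single file $b$ replaces the matching. We never ask whether a file has been sampled often enough, so the pairwise thresholds disappear, along with the worst-case allocation and the lemma that bounds it. Lock-up needs no separate argument, because $K$ is just the mesh of a Riemann sum.

## IV. NUMERICAL RESULTS

We evaluate the formulas directly and run no simulation. The experiments of [1] use $K=8$, $c=F/4$, and $T=200{,}000$. At this horizon $8\ln T\approx97.6$ and $\Lambda_T\approx31.1$, so Theorem 1 reduces the leading term by a factor of about $3.1$. The ratio tends to $4$ as $T\to\infty$. With these values of $K$ and $c$, Corollary 1(c) applies for every $T\ge3$, so the published bound holds there even with the empty slots counted.

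The condition in (c) cannot simply be dropped. Fix any $T\ge1$, and take $K=\tau=2$, $U=1$, $F=c+1$, and an empty initial cache. Let $\theta_1=\dots=\theta_c=1$ and $\theta_{c+1}=0.9$. The first slot alone gives $\mathcal R^T\ge c$, whereas

$$\mathcal B^T=80\ln T+0.2\cdot\frac{\pi^2+3}{3}\,c<80\ln T+0.86\,c.$$

Hence $\mathcal R^T>\mathcal B^T$ when $c>600\ln T$. This loss occurs before the algorithm makes any decision for the cell. To hold for all parameters, the theorem of [1] needs a start-up convention such as (a) or (b).

## V. CONCLUSIONS

We proved the regret bound of LA-UCB from one charging inequality, one union bound, and one integral. Apart from the unavoidable loss before the first refresh, the resulting bound is smaller than the published one for every $T\ge2$. For large $T$, the saving covers that loss as well.
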